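# How Strong Are the Knapsack and Traveling Salesman Inequalities for the Prize Collecting Traveling Salesman Problem?

Claude

*Autonomous unpublished manuscript*

In the Prize Collecting Traveling Salesman Problem (PCTSP), a cycle must collect a given quota of prizes at minimum cost of travel and penalties. Balas derived valid inequalities for it from three sources: the polytope of single cycles, the knapsack-constrained assignment polytope, and the ordinary traveling salesman polytope. This paper determines the worst-case strength of all such inequalities taken together. We impose complete descriptions of the first two polytopes, and every valid inequality that is tight at some Hamiltonian cycle. For $n$ cities, a fixed depot and nonnegative costs, the largest ratio of the optimum to the resulting bound is $n^{(1/2+o(1))n}$. It is $\Theta(n)$ if the travel costs are metric or the prizes are equal, and $\Theta(\sqrt n)$ if both restrictions hold. In particular, no lifting of traveling salesman facets, whatever the facets and the procedure, makes the ratio bounded.

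## 1. INTRODUCTION

Consider the complete directed graph on $N=\{1,\dots,n\}$, with a loop at each node. Node $i$ carries a prize $w_i\ge0$, and we write $w(S)=\sum_{i\in S}w_i$. We are given a quota $w_0$ with $0<w_0\le w(N)$, travel costs $c_{ij}\ge0$ for $i\ne j$, and a penalty $c_{ii}\ge0$ for omitting node $i$. With $U:=w(N)-w_0$, the PCTSP as formulated by Balas [2] is

$$\min\ cx \tag{1.1}$$

subject to

$$\sum_j x_{ij}=\sum_j x_{ji}=1,\qquad i\in N, \tag{1.2}$$

$$\sum_i w_ix_{ii}\le U, \tag{1.3}$$

$$x\in\{0,1\}^{n^2},\qquad x_{11}=0, \tag{1.4}$$

$$\text{the arcs of }x\text{ other than loops form one cycle.} \tag{1.5}$$

The condition $x_{11}=0$ makes node 1 a *depot*. The problem is studied in [2] both with and without this condition, and we return to the second version at the end. From now on arcs and cycles exclude loops. We identify a cycle with its incidence vector, in which the omitted nodes have loops. A cycle is *feasible* if it contains node 1 and has total prize at least $w_0$.

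We use the following polytopes from [2]:

$$\begin{aligned}
AP&:=\operatorname{conv}\{x\mid (1.2),(1.4)\},\\
KP&:=\operatorname{conv}\{x\mid (1.3),(1.4)\},\\
P_0&:=\operatorname{conv}\{x\mid (1.2),(1.4),(1.5)\},\\
KAP&:=\operatorname{conv}\{x\mid (1.2),(1.3),(1.4)\},\\
P^*&:=\operatorname{conv}\{x\mid (1.2),(1.3),(1.4),(1.5)\}.
\end{aligned}$$

In [2], $P^*$ is also written as $P_0\cap KAP$. These two sets have the same integer points, but we shall see that as polytopes they can be very far apart.

Call an inequality *Hamiltonian* if it is valid for $P^*$ and holds with equality at some Hamiltonian cycle. Writing $x(S,T)=\sum_{i\in S,\,j\in T}x_{ij}$, an example is [2, Corollary 4.6]

$$x(S,N\setminus S)\ge1\qquad\text{for } 1\in S,\ w(S)<w_0. \tag{1.6}$$

Every inequality derived in [2] is valid for $P_0$, valid for $KAP$, or Hamiltonian. In a sequel, Balas [3] showed how to obtain a facet of $P^*$ from any facet of the asymmetric traveling salesman (TS) polytope, and applied this to comb, clique tree, lifted cycle and other inequalities. Any lifting of a TS facet by coefficients for the loops, sequential or simultaneous, is Hamiltonian. We therefore add two polytopes to the list:

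$$\begin{aligned}
L&:=\{x\in AP\mid x\text{ satisfies all Hamiltonian inequalities}\},\\
Q&:=P_0\cap KAP\cap L.
\end{aligned}$$

Let $v(P):=\min\{cx\mid x\in P\}$. Then $v(Q)$ is the best bound that inequalities of these three kinds can give, even with complete knowledge of $P_0$, $KAP$ and the TS polytope. It also dominates $v(P_0\cap KAP)$, the bound from Lagrangean decomposition [9] into a cycle problem and a knapsack-constrained assignment problem.

Costs are *metric* if $c_{ik}\le c_{ij}+c_{jk}$ for all distinct $i,j,k$. Our result is the following.

**Theorem 1.1.** For all sufficiently large $n$, the supremum of $v(P^*)/v(Q)$ over the instances with $n$ nodes and $v(P^*)>0$ satisfies these bounds.

| | Costs | Prizes | Lower bound | Upper bound |
|---|---|---|---|---|
| (a) | metric | equal | $\sqrt n/4$ | $5\sqrt n/4$ |
| (b) | metric | arbitrary | $n/200$ | $n$ |
| (c) | nonnegative | equal | $n/2-108$ | $n$ |
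| (d) | nonnegative | arbitrary | $n^{(1/2-o(1))n}$ | $(n+1)^{(n+1)/2}+1$ |

The upper bounds use only $P_0$, $KP$ and (1.6). Thus all other facets of $KAP$ and all other Hamiltonian inequalities together improve the worst case by at most a constant factor in (a)–(c), and leave the exponent $1/2$ in (d) unchanged. The examples for (d) have symmetric 0–1 travel costs and no penalties.

We follow Goemans [8] in judging a class of inequalities by a worst-case ratio. Without a quota, and for symmetric metric costs, the cut relaxation already has a constant ratio [4]; see [11] for recent progress. With a quota, it is well known that the basic relaxation can be misled by a large and distant cluster. Approximation algorithms for the related $k$-MST problem avoid this by guessing the farthest node used [5, 7]. That step depends on the costs and lies outside the framework studied here.

The distant cluster reappears in Section 4, but by itself it is cut off by (1.6). The difficulty is to satisfy all Hamiltonian inequalities without having a list of them. We know of no earlier lower bound on the ratio that covers this class. Our construction uses the classical toughness obstruction to long cycles [6]. For (d) it also uses the ill-conditioned matrices of Alon and Vu [1], which extend Håstad's construction [10] of threshold functions requiring large weights.

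Section 2 proves the upper bounds. Section 3 exhibits points of $L$ that are averages of possibly infeasible cycles. Section 4 derives the lower bounds (a)–(c) from this, and Section 5 derives (d). We often describe a convex combination as the expectation of a random vertex.

## 2. THE POLYTOPE $Q$: UPPER BOUNDS

We begin with arbitrary nonnegative costs.

**Proposition 2.1.** $v(P^*)\le\big((n+1)^{(n+1)/2}+1\big)\,v(P_0\cap KP)$. For equal prizes, $v(P^*)\le n\,v(P_0\cap KP)$.

*Proof.* Consider the pairs $(a,b)\in\mathbb R^n_+\times\mathbb R_+$ such that, for all $s\in\{0,1\}^n$,

$$as\le b\ \text{ if } ws\le U,\qquad as\ge b+1\ \text{ if } ws>U. \tag{2.1}$$

Write $x\in P_0\cap KP$ as the expectation of a random cycle, and let $\theta$ be the probability that this cycle is feasible. For any such pair,

$$b\ge\sum_i a_ix_{ii}\ge(1-\theta)(b+1).$$

Hence $\theta\ge1/(b+1)$, and $cx\ge v(P^*)/(b+1)$.

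For equal prizes we may take $a=(1,\dots,1)$ and $b\le n-1$. In general the pairs form a pointed polyhedron, which contains a large multiple of $(w,U)$ and so has a vertex. This vertex solves a nonsingular system of order $n+1$ whose coefficients and right-hand sides lie in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality it has $b\le(n+1)^{(n+1)/2}$. (This is the standard estimate for threshold weights; see [10].) ■

For metric costs, let $t(x):=\sum_{i\ne j}c_{ij}x_{ij}$, and let $d_i:=c_{1i}+c_{i1}$ for $i\neq1$.

**Lemma 2.2.** Let the costs be metric, $x\in AP$, and $1\in S\ne N$. Suppose $x(S',N\setminus S')\ge\lambda>0$ whenever $1\in S'\subseteq S$. Then $d_i\le t(x)/\lambda$ for some $i\notin S$.

*Proof.* There is a flow $f\le x$ of value $\lambda$ along paths from node 1 to $N\setminus S$. Let $\mu_i$ be the amount that ends at $i$. Since $x$ is a circulation, $x-f$ decomposes into cycles and paths that return $\mu_i$ units from each $i$ to node 1. The triangle inequality gives $\sum_i\mu_id_i\le t(x)$, and $\sum_i\mu_i=\lambda$. ■

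**Theorem 2.3.** Let the costs be metric, and let $x\in P_0\cap KP$ satisfy (1.6). Then $v(P^*)\le n\,cx$. For equal prizes, $v(P^*)\le(2\sqrt{n/e}+1)\,cx$.

*Proof.* Put $t=t(x)$ and $S=\{1\}\cup\{i\mid d_i\le nt/(n-1)\}$. Lemma 2.2 with $\lambda=1$ shows that $S\neq\{1\}$ and, in view of (1.6), that $w(S)\ge w_0$.

Suppose $i\neq 1$ and $x_{ii}\le1/n$. Since $x\in P_0$, every cut separating 1 from $i$ has value at least $1-1/n$. The lemma applied to $N\setminus\{i\}$ then gives $i\in S$. Hence the penalties outside $S$ total at most $n\sum_ic_{ii}x_{ii}$. A cycle on $S$ has travel cost at most $\sum_{i\in S\setminus\{1\}}d_i\le nt$. This proves the first claim.

For equal prizes, let $q$ be the least number of nodes that meets the quota, and put $y_i=1-x_{ii}$. Since $x\in KP$, we have $\sum_i y_i\ge q$. Draw $K=\lceil\sqrt{n/e}\rceil$ independent cycles, each with expectation $x$, and now let $S$ be the union of their node sets. The number of nodes still needed is at most $\sum_{i\notin S}y_i$. The expectation of this sum is

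$$\sum_i y_i(1-y_i)^K\le \frac{n}{eK}.$$

By Lemma 2.2 and (1.6), the missing nodes can be supplied one at a time, each by a round trip from node 1 of cost at most $t$. Concatenate the cycles and the round trips, and skip repeated nodes. The result is a feasible cycle. Its expected travel cost is at most $(K+n/(eK))t$, and its expected penalty is at most $\sum_ic_{ii}x_{ii}$. ■

Since $KAP\subseteq KP$ and $2/\sqrt e<5/4$, the upper bounds of Theorem 1.1 follow.

## 3. THE POLYTOPE $L$

We shall assemble cycles from three random parts with prescribed distributions. The next lemma allows us to keep the parts disjoint.

**Lemma 3.1.** Let $(\Omega_k,\pi_k)$, $k=0,1,2$, be finite probability spaces, and let some pairs of elements from different spaces be declared incompatible. Suppose each element of $\Omega_j$ is incompatible with a subset of $\Omega_k$ of probability at most $a_{jk}$, where

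$$a_{12}+a_{21}\le1,\qquad a_{01}+a_{02}+a_{10}+a_{20}\le1.$$

Then there is a random, pairwise compatible triple with marginals $\pi_0,\pi_1,\pi_2$.

*Proof.* Let $\emptyset\ne X\subseteq\Omega_1$, and let $\Gamma(X)$ be the set of elements of $\Omega_2$ compatible with some element of $X$. If $\Gamma(X)\ne\Omega_2$, then

$$\pi_1(X)\le a_{21}\le1-a_{12}\le\pi_2(\Gamma(X)).$$

So Hall's condition for the transportation problem holds, and there is a random compatible pair with marginals $\pi_1,\pi_2$. Apply the same argument to this random pair and $\Omega_0$, with the bounds $a_{10}+a_{20}$ and $a_{01}+a_{02}$. ■

Fix three nodes, called *hubs*, one of which is node 1. Fix also a set $V$ of other nodes, called *singles*. A *leg* is a directed path that has at least one node and contains no hub. Let $\pi$ be a probability distribution on legs with these properties:

- Each single, viewed as a one-node leg, has the same probability $\sigma>0$.
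- The other legs of positive probability avoid $V$ and have at most $\ell$ nodes each, where $\ell\ge1$. Their total probability is $\delta=1-|V|\sigma$.

Order the hubs cyclically. For each of the three consecutive pairs $(z,z')$, take the expected arc incidence vector of the path $(z,P,z')$, with $P$ drawn from $\pi$. Let $x^\pi$ be the sum of these three vectors, with loop values determined by (1.2).

The value of $x^\pi$ on an arc from a hub to $i$ is the probability that $P$ starts at $i$, and similarly for arcs entering a hub. Hence *both cyclic orders give the same point $x^\pi$*. This freedom is what drives the proof below.

**Theorem 3.2.** Let $m$ be a positive integer such that every cycle containing the three hubs and at least $m$ singles is feasible. If

$$\delta+7m\ell\sigma\le\tfrac16, \tag{3.1}$$

then $x^\pi\in P_0\cap L$.

*Proof.* Each leg in the support of $\pi$ meets legs of total probability at most $\max\{\sigma,\delta\}\le1/6$. By Lemma 3.1 we can draw three disjoint legs, each with distribution $\pi$. Thus $x^\pi\in P_0$.

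Now let $\gamma x\ge\gamma_0$ be valid for $P^*$ and tight at a Hamiltonian cycle $H$. The arcs of $H$ and the loops at $2,\dots,n$ form a spanning path in the bipartite graph of the assignment problem. So there are multipliers $\lambda_i,\mu_j$ such that $g_{ij}:=\gamma_{ij}-\lambda_i-\mu_j$ vanishes on all these arcs and loops. The functions $gx$ and $\gamma x-\gamma_0$ differ by a constant on $AP$ and both vanish at $H$, so they coincide on $AP$. Regarding the $g_{ij}$ as lengths, we have:

$$\text{arcs of }H\text{ have length }0,\text{ and feasible cycles have length}\ge0. \tag{3.2}$$

We must show that $gx^\pi\ge0$.

Name the hubs $z_0,z_1,z_2$ in the cyclic order of $H$, with indices modulo 3. Write $H[i,j]$ for the path of $H$ from $i$ to $j$, and $R_k$ for the set of singles on $H[z_k,z_{k+1}]$. Rotate the names so that $R_0$ is largest. Then $(|R_1|+|R_2|)\sigma\le2/3$.

We represent $x^\pi$ by the cyclic order *opposite* to that of $H$. Let $\Omega_k$ be the family of paths $(z_{k+1},P,z_k)$, indexed by the legs $P$ and weighted by $\pi$. Then $gx^\pi$ is the sum of the expected lengths of the three families. Call a path *rich* if it contains at least $m$ singles. We shall make many of the paths rich without increasing any of these expectations.

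Fix $k$, put $z=z_{k+1}$, and list $R_{k+1}$ as $v_1,\dots,v_r$ in the order in which $H$ meets these nodes after $z$. For $i\le r-m$, the arc $(z,v_i)$ and the path $H[v_i,z]$ form a cycle with all three hubs and more than $m$ singles. Hence, by (3.2),

$$g_{zv_i}\ge0,\qquad 1\le i\le r-m. \tag{3.3}$$

For each such $i$, modify the member of $\Omega_k$ indexed by $v_i$ as follows.

- If $i\le m$, replace its first arc by $H[z,v_i]$.
- If $i>m$, replace its first arc by $(z,v_{i-m})$ followed by $H[v_{i-m},v_i]$.

The expected length changes by

$$\sigma\Big(\sum_{1\le i\le r-2m}g_{zv_i}-\sum_{1\le i\le r-m}g_{zv_i}\Big),$$

which is nonpositive by (3.3). The paths with $m\le i\le r-m$ are now rich, so fewer than $2m$ of those indexed by $R_{k+1}$ are not.

The singles of $R_{k-1}$ precede the terminal hub $z_k$ on $H$. List them backward from $z_k$, and apply the same operation, with all directions reversed, to the last arcs of the corresponding members of $\Omega_k$. Again the expected length does not increase. After both operations, at most $|R_k|+4m$ members of $\Omega_k$ indexed by singles fail to be rich. Do this for $k=0,1,2$.

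Next we bound the overlaps. Let $J$ be a subpath of $H$ with no hub and with $s$ singles. It lies between two consecutive hubs. In any one family, the paths indexed by the singles between these hubs have been extended along $H$ in at most one direction. Such a path meets $J$ only if its index lies in $J$ or is among the $m$ nearest singles on one fixed side of $J$. Thus $J$ meets at most $s+m$ members of that family indexed by singles.

The interior of any of our paths is either such a subpath with $s\le m+1$, or consists of at most $\ell$ nodes outside $V$. In both cases it meets at most $3m\ell$ members of another family that are indexed by singles. The total probability of all the members of that family which it meets is therefore at most

$$\kappa:=\delta+3m\ell\sigma\le\tfrac16 .$$

Declare two paths from different families incompatible if their interiors meet. In addition, declare a member of $\Omega_1$ and a member of $\Omega_2$ incompatible if neither is rich. In Lemma 3.1 we may take $a_{01}=a_{02}=a_{10}=a_{20}=\kappa$, and

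$$a_{12}+a_{21}\le2\kappa+(|R_1|+|R_2|+8m)\sigma\le2\delta+14m\ell\sigma+\tfrac23\le1.$$

We obtain three random paths that have disjoint interiors and of which at least one is rich. Their union is a feasible cycle, so its length is nonnegative. Its expected length is at most $gx^\pi$. ■

## 4. THE POLYTOPE $Q$: METRIC COSTS OR EQUAL PRIZES

To pass from $P_0\cap L$ to $Q$, we mix $x^\pi$ with a small multiple of a point of $P^*$.

Let $2\le k\le m\le M$ be integers. Let $N$ consist of three hubs $z_0=1,z_1,z_2$, a set $V$ of $42m$ singles, and a set $F$ of $M$ further nodes. Hubs and singles have prize 1. Each node of $F$ has prize $f\ge1$, where $kf+3\ge m$. The quota is $m+3$.

Let $\pi$ be uniform on $V$. Let $x^F$ be the expectation of the cycle that visits $z_0,z_1,z_2$ and then all of $F$ in uniformly random order.

**Proposition 4.1.** For $\varepsilon=k/(M-m+k)$, the point $\hat x=(1-\varepsilon)x^\pi+\varepsilon x^F$ lies in $Q$.

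*Proof.* Theorem 3.2 applies with $\delta=0$, $\ell=1$ and $\sigma=1/(42m)$. Also $x^F\in P^*$. Hence $\hat x\in P_0\cap L$.

To see that $\hat x\in KAP$, draw an assignment as follows. With probability $1-\varepsilon$, take a random cycle with expectation $x^\pi$ through the hubs and three singles, together with a uniformly random cycle on $k$ nodes of $F$. With probability $\varepsilon$, take the cycle that visits $z_0,z_1,z_2$ and then a uniformly random sequence of $m$ distinct nodes of $F$. The prizes collected are $6+kf$ and $3+mf$, so (1.3) holds in both cases.

The expectation of this assignment and $\hat x$ are both invariant under permutations of $F$. They agree on every arc with an end outside $F$. Their totals on the arcs within $F$ are $(1-\varepsilon)k+\varepsilon(m-1)$ and $\varepsilon(M-1)$, which are equal. So they agree on all arcs, and by (1.2) on all loops. ■

**Theorem 4.2.** The lower bounds (a), (b) and (c) of Theorem 1.1 hold, with all penalties zero. In (a) and (b) the costs can be taken symmetric.

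*Proof.* In each case put $M=n-3-42m$.

For (a) and (b), use distances in a star. Place the hubs at its center. Place each single at the end of its own ray of length $1/2$, and all of $F$ at the end of one ray of length $m/2$. A feasible cycle either visits $F$ or visits at least $m$ singles, so $v(P^*)\ge m$. Since $cx^\pi=3$ and $cx^F=m$,

$$\frac{v(P^*)}{v(Q)}\ge\frac{m}{3+\varepsilon m}. \tag{4.1}$$

For (a), take $f=1$ and $k=m=\lfloor\sqrt{3n}\rfloor$. Then $\varepsilon m=m^2/M\to3$, and the right-hand side of (4.1) is $(1-o(1))\sqrt{n/12}$. This exceeds $\sqrt n/4$ for large $n$.

For (b), take $f=m=\lfloor(n-3)/45\rfloor$ and $k=2$. Then $M\ge3m$ and $\varepsilon m\le1$. The ratio is at least $m/4$, which exceeds $n/200$ for large $n$.

For (c), take $f=1$, $m=5$ and $k=2$. Give cost 1 to the arcs entering $F$ from outside and to the arcs joining two singles, and cost 0 to all others. A feasible cycle that avoids $F$ has at least five singles and at most three hubs, so two of its singles are consecutive. Thus $v(P^*)\ge1$, whereas $c\hat x=\varepsilon=2/(n-216)$. ■

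## 5. THE POLYTOPE $Q$: THE GENERAL CASE

We now construct an instance in which no cycle of cost zero reaches the quota, but an average of such cycles lies in $L$ and extremely close to $KAP$.

We use the following theorem of Alon and Vu [1]: *the largest absolute value of an entry in the inverse of a nonsingular $k\times k$ matrix with 0–1 entries is $k^{(1/2+o(1))k}$.* The same lower bound holds for entries $\pm1$. Indeed, let $B$ be a nonsingular 0–1 matrix and $J$ the matrix of ones, and border $J-2B$ by a row and a column of ones. The inverse of the resulting matrix has $-\frac12B^{-1}$ as a submatrix.

**Lemma 5.1.** On a set $T$ of $k$ elements there are nonnegative weights $w$, a random subset $Z\subseteq T$, and an event $\mathcal E$ of probability $1-\eta$, where $0<\eta\le k^{-(1/2-o(1))k}$, such that:

- each element of $T$ belongs to $Z$ with probability exactly $1/2$;
- $w(Z)-w(T\setminus Z)=1$ whenever $\mathcal E$ occurs.

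*Proof.* Choose a nonsingular $\pm1$ matrix $A$, with rows $A_1,\dots,A_k$, such that row $i$ of $A^{-1}$, say $(\beta_1,\dots,\beta_k)$, has $s:=\sum_j|\beta_j|\ge k^{(1/2-o(1))k}$. Negating rows of $A$, we may assume $\beta\ge0$.

Let $w$ solve $Aw=\mathbf 1$. Negate each negative component of $w$ together with the corresponding column of $A$. We then have $w\ge0$, $A_jw=1$ for all $j$, and $\sum_j\beta_jA_j=\tau \mathbf e_i$, where $\tau=\pm1$ and $\mathbf e_i$ is the $i$th unit vector.

Draw a sign vector as follows. For each $j$, take $A_j$ with probability $\beta_j/(s+1)$; these outcomes make up $\mathcal E$. With the remaining probability $\eta=1/(s+1)$, take a uniformly random sign vector whose $i$th component is $-\tau$. The expectation is zero. Let $Z$ be the set of positive components. ■

**The instance.** For large $n$, let $p$ be the largest integer with $p^2+1208p+7\le n$, and put $u=400p$. Apply Lemma 5.1 with $k=p^2$, and multiply the weights by $u$ to obtain prizes. Split $T$ into groups $T_1,\dots,T_p$ of size $p$.

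Add two nodes of prize 0 to each group, and put one of the two, chosen by an independent fair toss, into $Z$. We keep the names $T$, $T_b$ and $Z$ for the enlarged sets. Now $Z$ meets every group, and it still contains each node of $T$ with probability $1/2$. With $W:=w(T)+u$ we have

$$w(Z)=W/2\quad\text{on }\mathcal E. \tag{5.1}$$

Form $p+2$ disjoint *blocks*, each of total prize $W$. In their description, a *coin* is a node of prize 1 and a *gate* is a node of prize 0.

- For $b\le p$, block $B_b$ consists of $T_b$, 400 coins, a node $f_b$ of prize $W-w(T_b)-400$, and 404 gates.
- Block $B_{p+1}$ consists of nodes $e_b$ of prize $w(T_b)+400$, $b=1,\dots,p$, and $p+1$ gates.
- Block $B_{p+2}$ consists of two nodes $h_1,h_2$ of prize $W/2$, and three gates.

Add $u-p-2$ singles of prize $W$, and three hubs $z_0=1,z_1,z_2$ of prize 0. This makes $p^2+1208p+7$ nodes. Fill up to $n$ with nodes of prize 0. The blocks and the singles are called *units*, so there are $u$ units and $u$ coins.

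The quota is $3W+1$. Loops, arcs incident with a hub, and arcs within a block have cost 0. All other arcs have cost 1.

**Theorem 5.2.** In this instance $v(P^*)\ge1$ and $v(Q)\le2n^2\eta$.

*Proof.* A cycle of cost zero can pass from one unit to another only through a hub. It therefore meets at most three units and collects at most $3W$. Hence $v(P^*)\ge1$.

To bound $v(Q)$, we construct a point of $P_0\cap L$ of cost zero, find a point of $KAP$ close to it, and then remove the discrepancy.

*A point of $P_0\cap L$.* Order each $T_b$ linearly, and let $Z_b$ be the path that visits $Z\cap T_b$ in increasing order. Extend this path from an artificial source to an artificial sink. Twice its expected incidence vector is a flow of value 2 in an acyclic network, with exactly one unit passing through each node of $T_b$. The network has no arc from the source to the sink.

By the integrality of network flows, this flow is the expectation of a random pair of nonempty increasing paths $P_b',P_b''$ that partition $T_b$. Consequently:

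$$\begin{gathered}\text{each arc, first node and last node has the same expected}\\ \text{multiplicity in }P_b',P_b''\text{ together as in two copies of }Z_b.\end{gathered} \tag{5.2}$$

The *pieces* of $B_b$, $b\le p$, are $P_b'$, $P_b''$, the node $f_b$ and the 400 coins. The pieces of the other two blocks are their nodes other than gates. A block with $q$ pieces has $q+1$ gates. List its pieces as $P_1,\dots,P_q$, and list its gates in uniformly random order as $g_0,\dots,g_q$. The *random leg* of the block is

$$(g_0,P_1,g_1,P_2,\dots,P_q,g_q),$$

and it visits the whole block. The random leg of a single is the single itself.

Let $\pi$ be the distribution of the random leg of a uniformly chosen unit. For large $p$, every block has at most $2p+1$ nodes. We apply Theorem 3.2 with $m=4$, $\ell=2p+1$, $\sigma=1/u$ and $\delta=(p+2)/u$. Four singles meet the quota, and the left-hand side of (3.1) is $(57p+30)/(400p)\le1/6$. Thus $x^\pi\in P_0\cap L$. Moreover $cx^\pi=0$.

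*A nearby point of $KAP$.* We regroup the same arcs into $u$ random *lots*, one for each unit. A lot consists of a path $(z_0,a,z_1)$, whose middle node is its *anchor*, and some separate cycles. Each of these cycles is obtained from a node or path in the last column below, by closing it through one gate of the block to which it belongs.

| Unit | Anchor | Closed into cycles |
|---|---|---|
| a single | that single | one coin |
| $B_b$, $b\le p$ | a gate of $B_b$ | one coin, $f_b$, $e_b$ |
| $B_{p+i}$, $i=1,2$ | a gate of $B_{p+i}$ | one coin, $h_i$, $Z_1,\dots,Z_p$ |

Coins are assigned to lots by a fixed bijection. Within a lot, the gates are chosen uniformly at random subject to being distinct. This is possible because a lot needs at most three gates from any block. Lots of the first two kinds have prize $W+1$. By (5.1), so do the last two lots when $\mathcal E$ occurs.

We claim that a uniformly chosen lot has the same expected arc vector as the path $(z_0,P,z_1)$ with $P$ drawn from $\pi$. Compare the sums over all $u$ units. For arcs incident with singles they clearly agree. In both sums, each block is entered once from $z_0$ and left once for $z_1$, at a uniformly distributed gate. Each of the coins and the nodes $f_b,e_b,h_i$ occurs once, with a uniformly distributed gate before it and after it. For the arcs with an end in $T_b$, the sums agree by (5.2) and the uniform choice of gates. This proves the claim.

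Now apply Lemma 3.1 to three uniformly distributed units. The first will supply a lot and the other two will supply legs. The last two are incompatible if they are equal. The first is incompatible with every unit from which its lot can contain a node.

A lot can meet at most $p+2$ units. A unit can be met by at most $\max\{403,p+1\}$ lots. So for large $p$ we may take all $a_{jk}=(p+2)/u<1/4$, and the lemma yields a random compatible triple of units.

Draw $Z$ independently of this triple. Take the lot of the first unit. Insert a freshly drawn random leg of the second unit between $z_1$ and $z_2$, and one of the third between $z_2$ and $z_0$. Put loops on all remaining nodes. The result is a random assignment $X$, whose expectation is $x^\pi$ by the claim. On $\mathcal E$ it collects $3W+1$. Therefore

$$x':=\mathbb E[X\mid\mathcal E]\in KAP.$$

Each component of $x^\pi-x'$ has absolute value at most $\eta$. Whether a hub or a single has a loop in $X$ depends only on the triple, which is independent of $\mathcal E$. Hence $x^\pi-x'$ vanishes on the loops of hubs and singles.

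*A point of $Q$.* Let $N'$ be the set of nodes that are neither hubs nor singles. Omit a uniformly random node of $N'$, and take a uniformly random cycle on the other $n-1$ nodes. The expectation $\bar x$ of this cycle lies in $P^*$. Its value is at least $1/(2n)$ on every arc and on every loop of $N'$, and is zero on the other loops. It follows that

$$\tilde x:=\bar x+\frac{x^\pi-x'}{2n\eta}$$

is nonnegative, satisfies (1.2), and vanishes on the loops of hubs and singles. By Birkhoff's theorem, $\tilde x$ is a convex combination of assignments without such loops. Each of them collects the prizes of all singles, so $\tilde x\in KAP$. Finally, put

$$\hat x:=\frac{x^\pi+2n\eta\,\bar x}{1+2n\eta}=\frac{x'+2n\eta\,\tilde x}{1+2n\eta}.$$

The first expression shows that $\hat x\in P_0\cap L$, and the second that $\hat x\in KAP$. Since $cx^\pi=0$ and $c\bar x\le n$, we obtain $v(Q)\le c\hat x\le2n^2\eta$. ■

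As $p^2=n-O(\sqrt n)$, we have $1/(2n^2\eta)\ge n^{(1/2-o(1))n}$. This proves (d) and completes the proof of Theorem 1.1. The zero prizes are not essential: adding a sufficiently small positive constant to every prize changes none of the polytopes.

**Corollary 5.3.** Suppose the condition $x_{11}=0$ is dropped from all the definitions. Then the four lower bounds of Theorem 1.1 remain valid, as do the upper bounds (c) and (d).

*Proof.* The proof of Proposition 2.1 does not use the depot. Dropping the condition enlarges $P_0$ and $KAP$, and every Hamiltonian inequality for the new $P^*$ is Hamiltonian for the old one. Hence our points $\hat x$ remain in $Q$. A sufficiently large penalty $c_{11}$ preserves the value of $v(P^*)$ and does not affect $c\hat x$. ■
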